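# A Short Convergence Proof for Two-Reference Block Bregman Descent, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Lu, Liu and Chu introduced the B2B method for minimizing a block-wise relatively smooth function over the nonnegative orthant. Their main result states that, with greedy or randomized selection among $s$ blocks, the projected gradient decays at the rate $\mathcal O(\sqrt{s}/\sqrt{k})$ and the iterates converge to a critical point. This statement is false as printed: we give an instance on which both rules cycle through four non-critical points. We then add one line to the algorithm, which resets certain small coordinates to zero. With that line, all the claimed conclusions hold under the original hypotheses, with a corrected and sharp constant. The proof takes about a page and rests on the monotonicity of a scalar parabola. For separable reference functions and a locally Lipschitz gradient, we also prove convergence of the unmodified method.

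## I. Introduction

The problem of interest is

$$\text{minimize } f(x)\quad\text{subject to } x\ge 0, \tag{1}$$

where $x\in\mathbb R^n$ is split into $s$ blocks, and $f$ is smooth but need not be convex or have a Lipschitz gradient.

Block coordinate methods for (1) usually pick the block at random [2] or greedily [3]. Under constraints, a greedy step that hits the boundary may make very little progress [3, Appendix H.3]. For convex problems with scalar blocks, such steps can be controlled by counting them [4]. Relative smoothness [5], [6] replaces the Lipschitz assumption by a comparison with a reference function, and it yields rates for block methods that solve a constrained Bregman subproblem exactly [7].

The B2B method of Gao, Lu, Liu and Chu [1] avoids that subproblem by following an unconstrained Bregman step with a Euclidean projection. It is thus a two-metric method in the sense of Bertsekas [8], who observed that coordinates near the boundary need special treatment. Wu and Xie [9] give complexity bounds for such methods with a line search and a rescaled optimality measure. The analysis in [1] treats only the coordinates exactly on the boundary. The proof of [1, Lemma 3] then applies, at a constant stepsize, an identity that was established only below an iterate-dependent threshold. We know of no other proof of the main result of [1], and of no earlier correction. Our contributions are the following.

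**Counterexample:** every assertion of [1, Theorems 2–4] can fail. The algorithm or the hypotheses must therefore be changed.

**Short proof:** after a reset line is added, all these assertions hold with the same hypotheses, stepsizes, selection rules and optimality measure. The proof needs no conjugate functions, three-point identity, symmetry coefficient or subgradient bound at the next iterate.

**The unmodified method:** for separable reference functions and a locally Lipschitz gradient, B2B itself converges, and its randomized version has the claimed order of convergence.

Several ingredients are borrowed. Cristofari et al. [10] showed that zeroing coordinates that are small relative to their partial derivatives decreases the objective. We apply the Łojasiewicz inequality at the current iterate as in [11], with the finite-cover argument of [12]. For the randomized rule we follow Yang [13], who telescopes along each trajectory and then transfers summability from the sampled blocks to all blocks. His analysis concerns single-metric proximal steps and locally Lipschitz gradients. We carry out the transfer by the classical stopping argument of [14].

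## II. Preliminaries

### A. Notation

The index $i$ refers to coordinates and $b$ to blocks. The norm is Euclidean, $[x]_+=\max\{x,0\}$, and $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. Let $F=f+\delta_+$, where $\delta_+$ is the indicator function of the orthant. For $x\ge0$ define

$$(\Pi_xg)_i=\begin{cases}g_i,&x_i>0,\\ \min\{g_i,0\},&x_i=0.\end{cases}$$

The *projected gradient* is $\nabla^Pf(x)=\Pi_x\nabla f(x)$, and its norm equals $\operatorname{dist}(0,\partial F(x))$. The point $x$ is *critical* if $\nabla^Pf(x)=0$. Coordinate $i$ is *valid* if $\nabla_i^Pf(x)\ne0$, in which case $\nabla_i^Pf(x)=\nabla_if(x)$.

**Definition 1.** $F$ has the *Kurdyka–Łojasiewicz (KŁ) property* if every $\bar x\ge0$ has an open neighborhood $U$, a number $\eta>0$, and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$ with the following properties. We have $\varphi(0)=0$, $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and

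$$\varphi'\big(f(x)-f(\bar x)\big)\,\|\nabla^Pf(x)\|\ge1$$

for all feasible $x\in U$ with $0<f(x)-f(\bar x)<\eta$.

### B. The B2B Method

The following hypotheses, taken from [1], are in force throughout.

**Assumption 1.** $f$ is continuously differentiable and $f^*=\inf_{x\ge0}f(x)>-\infty$.

**Assumption 2.** Each reference function $h_b$ is $m$-strongly convex and has an $M$-Lipschitz gradient. Whenever $x,y\ge0$ differ only in block $b$,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+L\,D_{h_b}(y_b,x_b).$$

The last inequality is the upper half of relative smoothness. As in [1], a bounded run needs $M$ only on a bounded set, since we use it only within distance $\max\{1,2\alpha\}\|\nabla f(x)\|/m$ of visited points $x$. Here $\alpha$ is the stepsize.

Given $x\ge0$ and a block $b$, a *B2B step* computes

$$d=\operatorname{argmin}\ \psi(d),\qquad \psi(d):=\langle\nabla f(x),d\rangle+D_{h_b}(x_b+d_b,x_b), \tag{2}$$

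over vectors supported on the valid coordinates of block $b$. It then moves to $[x+\alpha d]_+$. Coordinate $i$ is *clipped* if $x_i+\alpha d_i<0$.

The *greedy rule* chooses $b_k$ to maximize $\|\nabla_b^Pf(x^k)\|$, and the *randomized rule* draws $b_k$ uniformly and independently. Write $P_k=\|\nabla^Pf(x^k)\|$, and let $\mathbb E_k$ denote expectation given $b_0,\dots,b_{k-1}$. Both rules satisfy

$$\mathbb E_k\|\nabla^P_{b_k}f(x^k)\|^2\ge P_k^2/s. \tag{3}$$

For the greedy rule, expectations and the words "almost surely" may be ignored.

### C. The Published Statement

Let $\beta\in[0,1]$ be the smallest symmetry coefficient $\inf_{x\ne y}D_{h_b}(x,y)/D_{h_b}(y,x)$ among the blocks. Put $\kappa=\alpha(1+\beta)m/(4sM)$. For bounded iterates and $0<\alpha\le(1+\beta)m/(2LM)$, Theorems 2–4 of [1] claim the following.

- **(C1)** $\mathbb E_kf(x^{k+1})\le f(x^k)-\kappa P_k^2$.
- **(C2)** $\min_{k\le N}\mathbb EP_k^2\le (f(x^0)-f^*)/(\kappa(N+1))$.
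- **(C3)** All limit points are critical.
- **(C4)** If $F$ has the KŁ property, the iterates converge to a critical point.

The KŁ hypothesis is stated formally in the supplement of [1]. Under the randomized rule, (C3) and (C4) must be read almost surely, since one block could be drawn forever.

**Proposition 1.** *There is an instance with $s=2$, quadratic reference functions and a semialgebraic $f$ with globally Lipschitz gradient that meets all the hypotheses of [1], and on which B2B behaves as follows. Under either rule it stays in a set of four points, almost surely visits each of them infinitely often, and has $P_k\ge1/2$ for all $k$. Hence (C1)–(C4) all fail, for every $\kappa>0$.*

## III. Two-Reference Block Descent with Resets

### A. Constant stepsize

From now on,

$$0<\alpha\le\frac{m}{LM},\qquad \tau:=\frac{\alpha}{m}.$$

Since $\beta\le1$, this range contains every stepsize allowed in [1].

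**Definition 2.** Coordinate $i$ is *unsafe* at $x$ if $0<x_i<\tau\nabla_if(x)$.

The next lemma says that only unsafe coordinates can be harmed by clipping, and that they can be removed without increasing $f$.

**Lemma 1.** *Let $x\ge0$.*

*(i) Setting one unsafe coordinate to zero decreases $f$.*

*(ii) If the B2B step $y=[x+\alpha d]_+$ on block $b$ clips no unsafe coordinate, then*

$$f(y)\le f(x)-\frac{\alpha}{2M}\|\nabla_b^Pf(x)\|^2,\qquad \|y-x\|\le2\tau\|\nabla_b^Pf(x)\|.$$

> **Algorithm 1: B2B with resets**
>
> Choose $y\ge0$. For $k=0,1,\dots$:
>
> 1. While some coordinate is unsafe at the current $y$, set the first such coordinate to zero.
> 2. Put $x^k=y$ and select $b_k$ by the greedy or randomized rule.
> 3. Compute $d^k$ from (2) and put $y=[x^k+\alpha d^k]_+$.

Deleting line 1 gives [1, Algorithm 2]. The loop terminates because each reset removes a positive entry. If blocks have at most $\bar n$ coordinates, at most $n+N\bar n$ resets precede $x^N$. The loop does have a cost: it inspects the full gradient, which must be updated after each reset. Section IV treats methods that avoid this cost.

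### B. Greedy and randomized rule

**Theorem 1 (Convergence rate).** *Under either rule, the iterates of Algorithm 1 satisfy the following.*

*(i) For all $k\ge0$,*
$$\mathbb E_kf(x^{k+1})\le f(x^k)-\frac{\alpha}{2sM}\|\nabla^Pf(x^k)\|^2.$$

*(ii) For all $N\ge0$,*
$$\min_{0\le k\le N}\mathbb E\|\nabla^Pf(x^k)\|^2\le\frac{2sM\,(f(x^0)-f^*)}{\alpha(N+1)}.$$

*(iii) Almost surely, all limit points are critical.*

**Remark 1.** The constant in (i) is sharp. Take scalar blocks, $f=\frac m2\|x\|^2$, $h_b=\frac m2x_b^2$, $L=\alpha=1$ and $x^0=(1,\dots,1)$. No reset occurs, and (i) is an equality at $k=0$.

For $m>1$ this example also refutes the printed value of $\kappa$. The cause is a separate slip in [1], where $\|d_b\|^2\ge\|\nabla_bf\|^2/M$ should have $M^2$ in the denominator. The intended constant is thus $\alpha(1+\beta)m/(4sM^2)$, and ours is always at least as large. Ours also dominates the printed constant whenever $(1+\beta)m\le2$.

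### C. Global convergence

The KŁ property enters through one deterministic fact.

**Lemma 2.** *Let $F$ have the KŁ property, and let $\{x^k\}$ be a bounded feasible sequence along which $f$ is nonincreasing. Then*

$$\sum_{k:\,P_k>0}\frac{f(x^k)-f(x^{k+1})}{P_k}<\infty.$$

**Theorem 2 (Global convergence).** *Let $F$ have the KŁ property. Under either rule, almost every bounded trajectory of Algorithm 1 has finite length and converges to a critical point.*

**Remark 2.** The same proofs give Theorems 1 and 2 for the unmodified method, provided it never clips an unsafe coordinate. This includes the situation tacitly assumed in the proof of [1, Lemma 3], in which no positive coordinate is clipped.

## IV. Application to Methods without the Reset Loop

The following two methods need no gradient evaluations beyond those of B2B.

- **(a)** The unmodified B2B method, when each $h_b$ is a sum of univariate functions. The reference functions used for matrix factorization in [1] have this form.
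- **(b)** For arbitrary $h_b$, the variant whose step sets the unsafe coordinates of the selected block to zero and leaves them out of (2).

To analyze them we add the local Lipschitz condition that [1] uses for its cyclic method.

**Theorem 3.** *Run method (a) or (b). Suppose that all iterates lie in a fixed bounded convex set on which $\nabla f$ is $\ell$-Lipschitz, and put*

$$C=4P_0^2+104\,\tau\,(\ell+2M/\alpha)^2\,(f(x^0)-f^*).$$

*(i) The randomized rule gives $\sum_k\mathbb EP_k^2\le Cs$, and the greedy rule gives $\sum_kP_k^2\le Cs^2$.*

*(ii) Almost surely, all limit points are critical.*

*(iii) If $F$ has the KŁ property, then almost surely the iterates have finite length and converge to a critical point.*

## V. Concluding Remarks

The main result of [1] fails because the projection can cancel the part of a Bregman step that was responsible for descent. This can happen only at unsafe coordinates. Once they are reset, a single inequality yields the rate $\mathcal O(\sqrt s/\sqrt k)$, criticality of limit points and global convergence under both rules.

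Without the reset loop, Theorem 3 keeps this order for the randomized rule but gives only $\mathcal O(s/\sqrt k)$ for the greedy rule. We do not know whether the latter bound can be improved.

## VI. Appendix

Parts A–D form the complete proof of the corrected main result. They do not use Parts E and F.

### A. Proof of Lemma 1

Let $g=\nabla f(x)$ and $q_i(t)=g_it+t^2/(2\tau)$. Since $LM\le1/\tau$, Assumption 2 gives

$$f(y)-f(x)\le\sum_iq_i(y_i-x_i) \tag{4}$$

for every $y\ge0$ that differs from $x$ in one block only.

(i) If $i$ is unsafe, then $g_i>x_i/\tau$, so $q_i(-x_i)\le-x_i^2/(2\tau)<0$.

(ii) Let $i$ be clipped. Then $d_i\ne0$, so $i$ is valid. If $x_i=0$, validity means $g_i<0$. If $x_i>0$, then $\tau g_i\le x_i$ because $i$ is not unsafe. In both cases

$$\alpha d_i<-x_i\le-\tau g_i.$$

The parabola $q_i$ decreases to the left of its vertex $-\tau g_i$. Hence $q_i(y_i-x_i)=q_i(-x_i)\le q_i(\alpha d_i)$. For unclipped coordinates, $y_i-x_i=\alpha d_i$.

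Let $p$ equal $g$ on the valid coordinates of block $b$ and zero elsewhere, so that $\|p\|=\|\nabla_b^Pf(x)\|$. Then

$$\sum_iq_i(y_i-x_i)\le\alpha\Big(\langle g,d\rangle+\frac m2\|d\|^2\Big)\le\alpha\psi(d)\le\alpha\psi(-p/M)\le-\frac{\alpha}{2M}\|p\|^2. \tag{5}$$

The last three inequalities use the strong convexity of $h_b$, the minimality of $d$, and the smoothness of $h_b$. With (4), this proves the first claim.

By (5), we also have $\frac m2\|d\|^2\le-\langle g,d\rangle\le\|p\|\|d\|$. Thus $\|y-x\|\le\alpha\|d\|\le2\tau\|p\|$. ∎

### B. Proof of Theorem 1

No coordinate is unsafe at $x^k$, and resets decrease $f$. Lemma 1 therefore gives

$$f(x^k)-f(x^{k+1})\ge\frac{\alpha}{2M}\|\nabla^P_{b_k}f(x^k)\|^2. \tag{6}$$

Together with (3), this is (i). Summing (i) gives $\mathbb E\sum_kP_k^2\le2sM(f(x^0)-f^*)/\alpha$. This proves (ii) and shows that $P_k\to0$ almost surely.

The continuous map $x\mapsto\min\{x,\nabla f(x)\}$ vanishes exactly at critical points, and $|\min\{x_i,\nabla_if(x)\}|\le|\nabla_i^Pf(x)|$ for $x\ge0$. This proves (iii). ∎

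### C. Proof of Lemma 2

Let $\bar f=\lim_kf(x^k)$ and $r_k=f(x^k)-\bar f$. The limit points form a compact set on which $f=\bar f$. Cover it by finitely many neighborhoods $U_j$ from Definition 1, with data $\eta_j,\varphi_j$, and put $\varphi=\sum_j\varphi_j$.

For all large $k$, we have $r_k<\min_j\eta_j$ and $x^k\in U_j$ for some $j$. Terms with $r_k=0$ vanish. For the others, the KŁ inequality and concavity give

$$\frac{r_k-r_{k+1}}{P_k}\le\varphi'(r_k)(r_k-r_{k+1})\le\varphi(r_k)-\varphi(r_{k+1}).$$

The right side telescopes. ∎

### D. Proof of Theorem 2

Put $Y_k=\|\nabla^P_{b_k}f(x^k)\|^2/P_k$, with $Y_k=0$ if $P_k=0$. By (3), $Y_k\le P_k\le s\,\mathbb E_kY_k$. By (6) and Lemma 2, $\sum_kY_k<\infty$ on every bounded trajectory.

For a positive integer $T$, let $I_k$ be the indicator of the event that $P_k\le T$ and $\sum_{j<k}Y_j\le T$. Then $\sum_kI_kY_k\le2T$. Since $I_k$ is determined before $b_k$ is drawn,

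$$\mathbb E\sum_kI_kP_k\le s\,\mathbb E\sum_kI_kY_k\le2sT.$$

On each bounded trajectory, some $T$ makes every $I_k$ equal to $1$. Hence $\sum_kP_k<\infty$ on almost every bounded trajectory.

Resets only lower coordinates, so $t_k:=x_i^{k+1}-x_i^k\le2\tau P_k$ by Lemma 1. Thus $|t_k|\le4\tau P_k-t_k$, and nonnegativity of the iterates gives

$$\sum_k|x_i^{k+1}-x_i^k|\le x_i^0+4\tau\sum_kP_k<\infty.$$

The trajectory therefore converges, and its limit is critical by Theorem 1(iii). ∎

### E. Proof of Proposition 1

Write the two blocks as $(u_1,v_1)$ and $(u_2,v_2)$, each in $\mathbb R^2\times\mathbb R^2$. Let $J$ swap the two entries of a vector in $\mathbb R^2$, and let a prime denote the action of $J$ on both halves of a block. For both blocks take $h_b(z)=\frac12\langle z,S^{-1}z\rangle$, where

$$S=\begin{pmatrix}3&0&1&-1\\0&3&-1&1\\1&-1&3&0\\-1&1&0&3\end{pmatrix}.$$

The matrix $S$ commutes with the prime operation and has eigenvalues $1,3,3,5$. Thus $m=1/5$ and $M=\beta=1$. We take $L=1/5$ and $\alpha=1=(1+\beta)m/(2LM)$.

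*The orbit.* For $0<\varepsilon\le1/8$, put

$$p=(5\varepsilon,0,1,0),\qquad g=(1-4\varepsilon,-\varepsilon,\varepsilon,-\varepsilon),\qquad a=(0,1,0,0).$$

A block at $p$ with partial gradient $a$ has no valid coordinate and does not move. A block at $p$ with partial gradient $g$ has four valid coordinates. Since $Sg=(3-10\varepsilon,-5\varepsilon,1,-1)$, it moves to

$$[p-Sg]_+=(0,5\varepsilon,0,1)=p'.$$

The primed versions of both statements hold by symmetry. We prescribe the following gradients.

| $j$ | point $z^j$ | gradient $\gamma^j$ |
|---|---|---|
| 1 | $(p,p)$ | $(g,a)$ |
| 2 | $(p',p)$ | $(a',g)$ |
| 3 | $(p',p')$ | $(g',a')$ |
| 4 | $(p,p')$ | $(a,g')$ |

At each $z^j$, exactly one block has valid coordinates, and updating it leads to $z^{j+1}$, with indices taken modulo $4$. Starting from $z^1$, the greedy rule runs through this cycle. The randomized rule does the same, pausing whenever it draws the other block. At every iteration, $P_k=\|g\|\ge1/2$.

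*The objective.* The function $f_0=\langle u_1,v_2\rangle+\langle u_2,Jv_1\rangle$ is nonnegative on the orthant and linear in each block. Its gradient is $(v_2,Ju_2,Jv_1,u_1)$. Up to $\mathcal O(\varepsilon)$, this gradient equals $(a',a)$, $(a',a')$, $(a,a')$, $(a,a)$ at $z^1,\dots,z^4$. Since $g=a'+\mathcal O(\varepsilon)$, we get $\gamma^j-\nabla f_0(z^j)=\mathcal O(\varepsilon)$. Define

$$f(x)=f_0(x)+\sum_{j=1}^4\big[1-\|x-z^j\|^2\big]_+^3\,\big\langle\gamma^j-\nabla f_0(z^j),\,x-z^j\big\rangle.$$

The points $z^j$ are more than distance $1$ apart, so $\nabla f(z^j)=\gamma^j$. The added sum is $C^2$ and compactly supported, and its Hessian is $\mathcal O(\varepsilon)$ uniformly in $x$. Hence $f$ is bounded below on the orthant and has a globally Lipschitz gradient.

Since $L\nabla^2h_b\succeq I/25$, both $Lh_b-f$ and $Lh_b+f$ are convex in block $b$ once $\varepsilon$ is small. This is the two-sided relative smoothness of [1]. Finally, $F$ is proper, lower semicontinuous and semialgebraic, and every such function has the KŁ property (see [12]). ∎

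### F. Proof of Theorem 3

Write $g=\nabla f(x^k)$, $b=b_k$, $\Delta=x^{k+1}-x^k$ and $\delta_k=\|\Delta\|$. Put $c=2M/\alpha$ and $K=c+\ell$.

*One step.* We claim that both methods satisfy

$$f(x^k)-f(x^{k+1})\ge\frac{\delta_k^2}{2\tau},\qquad \|(\Pi_{x^{k+1}}g)_b\|\le c\,\delta_k,\qquad \delta_k\le2\tau P_k. \tag{7}$$

Invalid coordinates do not move and contribute nothing to $\Pi_{x^{k+1}}g$. Coordinates with $g_i>0$ that end at zero also contribute nothing to it.

For (a), problem (2) splits into scalar problems. On the valid coordinates of block $b$, this gives $g_id_i<0$ and $m|d_i|\le|g_i|\le M|d_i|$. Hence $g_i\Delta_i\le0$ and $|\Delta_i|\le\tau|g_i|$, so $q_i(\Delta_i)\le-\Delta_i^2/(2\tau)$. Those that are clipped have $g_i>0$ and end at zero. The others satisfy $|g_i|\le M|\Delta_i|/\alpha$. With (4), this proves (7).

For (b), the unsafe coordinates of block $b$ have $g_i>0$, end at zero, and satisfy $|\Delta_i|\le\tau g_i$ and $q_i(\Delta_i)\le-\Delta_i^2/(2\tau)$. On the set $V$ of its remaining valid coordinates, Part A gives

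$$\langle g_V,\Delta_V\rangle\le\sum_{i\in V}q_i(\Delta_i)\le\alpha\psi(d)\le-\|g_V\|^2/c,\qquad \|\Delta_V\|\le2\tau\|g_V\|.$$

In particular, $\|g_V\|\le c\|\Delta_V\|$. Strong convexity of $\psi$ and $\psi(0)=0$ also give $\alpha\psi(d)\le-\frac{\alpha m}{2}\|d\|^2\le-\|\Delta_V\|^2/(2\tau)$. This proves (7).

It follows that $D:=\sum_k\mathbb E\delta_k^2\le2\tau(f(x^0)-f^*)$. Each map $\Pi_x$ is nonexpansive, so (7) also gives

$$P_{k+1}\le\|\Pi_{x^{k+1}}g\|+\ell\delta_k\le\big(P_k^2-\|\nabla_b^Pf(x^k)\|^2\big)^{1/2}+K\delta_k.$$

By (3) and Jensen's inequality,

$$\mathbb E_kP_{k+1}\le\Big(1-\frac1{2s}\Big)P_k+K\,\mathbb E_k\delta_k. \tag{8}$$

*(i), greedy rule.* By convexity, (8) gives $P_{k+1}^2\le(1-\frac1{2s})P_k^2+2sK^2\delta_k^2$. Summing yields $\sum_kP_k^2\le2sP_0^2+4s^2K^2D\le Cs^2$.

*(i), randomized rule.* We use a slowly moving reference point, in the spirit of variance reduction [15]. Put $w^0=x^0$, $e^k=x^k-w^k$ and $w^{k+1}=w^k+e^k/s$. Then $w^k$ lies in the convex hull of the iterates, and $e^{k+1}=(1-\frac1s)e^k+\Delta$.

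The $s$ possible steps are orthogonal, so $\|s\,\mathbb E_k\Delta\|^2=s\,\mathbb E_k\delta_k^2$. By convexity of the squared norm,

$$\mathbb E_k\|e^{k+1}\|^2\le\|\mathbb E_ke^{k+1}\|^2+\mathbb E_k\delta_k^2\le\Big(1-\frac1s\Big)\|e^k\|^2+2\,\mathbb E_k\delta_k^2.$$

Thus $\sum_k\mathbb E\|e^k\|^2\le2sD$.

Let $Q_k=\|\Pi_{x^k}\nabla f(w^k)\|$ and $R_k=\|\Pi_{x^{k+1}}\nabla f(w^k)\|$. The two vectors differ only in block $b$. By (7), that block of the second vector has norm at most $c\delta_k+\|\nabla_bf(x^k)-\nabla_bf(w^k)\|$. Hence

$$\mathbb E_kR_k^2\le\Big(1-\frac1s\Big)Q_k^2+2c^2\,\mathbb E_k\delta_k^2+\frac{2\ell^2}{s}\|e^k\|^2.$$

Moreover $Q_{k+1}\le R_k+\ell\|e^k\|/s$. Using $(A+B)^2\le(1+\frac1{2s})A^2+(1+2s)B^2$, we obtain

$$\mathbb E_kQ_{k+1}^2\le\Big(1-\frac1{2s}\Big)Q_k^2+3c^2\,\mathbb E_k\delta_k^2+\frac{6\ell^2}{s}\|e^k\|^2.$$

Summing gives $\sum_k\mathbb EQ_k^2\le2s\big(P_0^2+(3c^2+12\ell^2)D\big)$. Since $P_k\le Q_k+\ell\|e^k\|$,

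$$\sum_k\mathbb EP_k^2\le4s\big(P_0^2+13K^2D\big)\le Cs.$$

*(ii)* By (i), $P_k\to0$ almost surely, and the last paragraph of Part B applies.

*(iii)* Put $Z_k=\delta_k^2/P_k$, with $Z_k=0$ if $P_k=0$. By (7), $Z_k\le4\tau^2P_k$, so $Z_k$ is bounded by a constant $\bar Z$. By (7) and Lemma 2, $\sum_kZ_k<\infty$ on every trajectory. Inserting $K\delta_k\le P_k/(4s)+sK^2Z_k$ into (8) gives

$$\frac{P_k}{4s}\le\mathbb E_k\big[P_k-P_{k+1}+sK^2Z_k\big].$$

For a positive integer $T$, let $I_k$ be the indicator of $\sum_{j<k}Z_j\le T$. It is nonincreasing in $k$ and determined before $b_k$ is drawn. Multiplying by $I_k$ and summing, we get

$$\mathbb E\sum_kI_kP_k\le4s\big(P_0+sK^2(T+\bar Z)\big).$$

On each trajectory, some $T$ makes every $I_k$ equal to $1$. Thus $\sum_k\delta_k\le2\tau\sum_kP_k<\infty$ almost surely, and the limit is critical by (ii). ∎
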